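# Non-self-adjoint pre-conditioning for the split equality problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Shi, Ling and Chen proved weak convergence of two algorithms for the split equality problem with a self-adjoint preconditioner $G$. We treat bounded, strongly monotone $G$ that need not be self-adjoint. Let $U=[A,-B]\ne0$, and let $\omega(s)$ be the norm of the skew part of $G$ compressed to the spectral subspace of $U^*U$ for $[0,s^2]$. If $\int_0^1\omega(s)^2\,ds/s<\infty$ and the residual attains its minimum, the line search iteration converges weakly to a minimizer, and the squared residual approaches its minimum at rate $o(1/n)$. For $U$ with closed range, the condition means that $G$ is symmetric on $\ker U$. If the integral diverges, then for the direct sum of countably many copies of $(U,G)$ there is a closed convex constraint set, not necessarily a product, on which the iteration has an unbounded orbit. A second algorithm, for consistent problems and $G=W_0+U^*L$ with $W_0$ self-adjoint, admits long steps and contains both earlier algorithms.

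2020 *Mathematics Subject Classification.* 47J20, 47J25, 65J15.

*Key words and phrases.* Split equality problem, non-self-adjoint preconditioner, oblique projection, line search.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear. The split equality problem (SEP) of Moudafi [17] is to

$$\text{find } x\in C,\ y\in Q \text{ with } Ax=By. \tag{1.1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [5]. Moudafi solved (1.1) by the alternating CQ algorithm, which for a constant step reads

$$\begin{cases}x_{n+1}=P_C\big(x_n-\lambda A^*(Ax_n-By_n)\big),\\ y_{n+1}=P_Q\big(y_n+\lambda B^*(Ax_{n+1}-By_n)\big).\end{cases}\tag{1.2}$$

The admissible $\lambda$ depend on $\|A\|$ and $\|B\|$. Line searches [18] and self-adaptive steps [7, 8, 14] avoid such norms, and preconditioners were used in [21].

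Put $H=H_1\times H_2$, $S=C\times Q$ and $U(x,y)=Ax-By$. Guo, Shi, Ling and Chen [10] combined these techniques in two algorithms built on the step

$$v=P_S^G(u-\gamma G^{-1}U^*Uu). \tag{1.3}$$

Their Theorems 3.3 and 3.7 give weak convergence for consistent problems. The proofs treat $\langle Gx,y\rangle$ as an inner product, so $G$ must be self-adjoint. The same is true of the variable metric theory in [3, 6, 19].

This restriction has a cost. If a self-adjoint $G$ couples $x$ and $y$, then (1.3) is in general a joint quadratic program over $C\times Q$. A block triangular $G$ also couples them, but needs only one projection onto each set.

Non-self-adjoint $G$ have been treated in several settings. Write $J=(G-G^*)/2$.

- The analysis of asymmetric projection methods in [16, 20] moves $J$ into the implicit part of the step and asks that the remaining operator be co-coercive. Here that operator is $\gamma U^*U-J$, so the hypothesis forces $\|Jx\|\le K\|Ux\|$ for some $K$.
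- Luo and Tseng [15] treat polyhedral sets in finite dimensions.
- Alternating schemes such as (1.2) are analyzed in [1, 17] through specially chosen quadratic forms.
- The methods of [4, 9, 12] allow general strongly monotone $G$, but they change the iteration by adding a correction step in a symmetric metric.

We determine how much asymmetry the uncorrected step (1.3) tolerates. Theorem 3.3 proves weak convergence and an $o(1/n)$ rate under an integral condition on a modulus of asymmetry $\omega$, provided the residual attains its minimum. Self-adjoint $G$ have $\omega=0$. The co-coercive case and (1.2) have $\omega(s)=O(s)$. Our condition allows $\omega(s)=O(\log^{-\alpha}(1/s))$ for every $\alpha>1/2$.

Theorem 3.5 adds long steps for consistent problems and a smaller class of $G$, and it contains both theorems of [10]. Theorem 3.7 shows that the integral condition is necessary if one allows countable direct sums and arbitrary closed convex sets.

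The auxiliary quadratic forms below extend those of [1, 17]. The counterexample borrows Hundal's idea [11] of leading an orbit through successive coordinate planes at rapidly decreasing heights. In our construction the skew part makes the orbit grow.

Section 2 collects the tools, and Section 3 contains the algorithms and theorems. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $U:H\to H_3$ is bounded, linear and nonzero. The bounded linear operator $G$ on $H$ is strongly monotone: $\langle Gx,x\rangle\ge m\|x\|^2$ with $m>0$. Thus $\|x\|_G=\langle Gx,x\rangle^{1/2}$ is an equivalent Hilbert norm, induced by $(G+G^*)/2$. The letter $K$ denotes positive constants that may change from line to line.

**Definition 2.1.** Let $S\subseteq H$ be nonempty, closed and convex. The *oblique projection* $P_S^G(a)$ is the point $v\in S$ such that

$$\langle G(a-v),x-v\rangle\le0\quad\text{for all }x\in S. \tag{2.1}$$

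This point exists and is unique by the Lions–Stampacchia theorem [13]. For $G=G^*$ it is the $G$-projection used in [10].

**Definition 2.2.** For $s>0$ let $\Pi_s$ be the spectral projection of $U^*U$ for $[0,s^2]$, and let $\Pi_s^\perp=I-\Pi_s$. The *modulus of asymmetry* is $\omega(s)=\|\Pi_sJ\Pi_s\|$. We say that $(U,G)$ satisfies condition (D) if

$$\int_0^1\frac{\omega(s)^2}{s}\,ds<\infty. \tag{D}$$

Since $\omega$ is bounded and nondecreasing, for each $q\in(0,1)$ condition (D) is equivalent to $\sum_k\omega(q^k)^2<\infty$. Note also that $\|U\Pi_s\|\le s$ and $\|\Pi_s^\perp x\|\le\|Ux\|/s$.

**Lemma 2.3.** *The operators $W_s=\frac12(G+G^*)+\Pi_sJ\Pi_s^\perp-\Pi_s^\perp J\Pi_s$ are self-adjoint and uniformly bounded. For all $x,y\in H$,*

$$|\langle (G-W_s)x,y\rangle|\le\omega(s)\|x\|\|y\|+\frac{2\|J\|}{s}\|x\|\|Uy\|, \tag{2.2}$$

$$\big|\langle W_sx,x\rangle-\|x\|_G^2\big|\le\frac{2\|J\|}{s}\|x\|\|Ux\|. \tag{2.3}$$

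*Proof.* Self-adjointness follows from $J^*=-J$, and $\|W_s\|\le\|G\|+2\|J\|$. The estimates follow from

$$G-W_s=\Pi_sJ\Pi_s+\Pi_s^\perp J(I+\Pi_s),\qquad \langle W_sx,x\rangle-\|x\|_G^2=2\langle J\Pi_s^\perp x,\Pi_sx\rangle.\qquad\square$$

**Lemma 2.4** ([2]). *(i) Let $\Omega$ be a nonempty subset of a Hilbert space. If $\lim\|u_n-z\|$ exists for each $z\in\Omega$ and all weak sequential cluster points of $\{u_n\}$ lie in $\Omega$, then $\{u_n\}$ converges weakly to a point of $\Omega$.*

*(ii) If nonnegative sequences satisfy $V_{n+1}\le(1+\eta_n)V_n-b_n$ and $\sum\eta_n<\infty$, then $\{V_n\}$ converges and $\sum b_n<\infty$.*

## 3. Main results and convergence analysis

In this section $S$ is any nonempty closed convex subset of $H$; the SEP is the case $S=C\times Q$. We assume that the set $\Omega$ of minimizers of $\|Ux\|$ over $S$ is nonempty, and put

$$F(x)=\|Ux\|^2-\min_{y\in S}\|Uy\|^2.$$

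The problem is *consistent* if the minimum is zero. For the SEP, $\Omega$ is then the solution set of (1.1). We shall also use the stronger hypothesis

$$G=W_0+U^*L,\qquad W_0=W_0^*,\qquad L:H\to H_3\text{ bounded and linear}. \tag{3.1}$$

**Proposition 3.1.** *Condition (3.1) gives $\omega(s)\le\|L\|s$, and hence (D). If $U$ has closed range, then (D) and (3.1) are both equivalent to*

$$\langle Gx,y\rangle=\langle Gy,x\rangle\quad\text{for all }x,y\in\ker U.$$

*Proof.* Under (3.1) we have $2J=U^*L-L^*U$, which gives the bound.

If $U$ has closed range, then $\Pi_s$ is the orthogonal projection onto $\ker U$ for all small $s$. So (D) holds exactly when $\Pi_sJ\Pi_s=0$ for these $s$, which is the stated symmetry. In that case $G-W_s$ takes values in $(\ker U)^\perp=\operatorname{ran}U^*$. On this space $U^*$ has a bounded right inverse, so (3.1) holds with $W_0=W_s$. $\square$

**Algorithm 1. Oblique pre-conditioning with line search.**

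*Step 0.* Choose $u_1\in S$, $\sigma>0$, $\rho\in(0,1)$ and $\mu\in(0,2)$.

*Step 1.* Compute $v_n=P_S^G(u_n-\gamma_nG^{-1}U^*Uu_n)$, where $\gamma_n$ is the first of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which

$$\gamma_n\|U(u_n-v_n)\|^2\le\mu\|u_n-v_n\|_G^2. \tag{3.2}$$

*Step 2.* Set $u_{n+1}=v_n$.

The algorithm uses neither operator norms nor spectral projections.

**Lemma 3.2.** *The line search terminates, and $\gamma_*\le\gamma_n\le\sigma$ with $\gamma_*=\min\{\sigma,\rho\mu m/\|U\|^2\}$. For $z\in\Omega$ and $x\in S$,*

$$\gamma_n\big(F(u_n)-F(v_n)\big)\ge(2-\mu)\|u_n-v_n\|_G^2, \tag{3.3}$$

$$2\langle G(u_n-v_n),v_n-z\rangle\ge\gamma_nF(v_n)-\mu\|u_n-v_n\|_G^2, \tag{3.4}$$

$$\|U(x-z)\|^2\le F(x). \tag{3.5}$$

*Proof.* The test (3.2) holds whenever $\gamma_n\|U\|^2\le\mu m$. This proves the first assertion. Drop the index $n$ and put $d=u-v$. By (2.1),

$$\langle Gd,x-v\rangle\le\gamma\langle Uu,U(x-v)\rangle\quad\text{for all }x\in S. \tag{3.6}$$

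Taking $x=u$ gives $\|d\|_G^2\le\gamma\langle Uu,Ud\rangle$. Since $F(u)-F(v)=2\langle Uu,Ud\rangle-\|Ud\|^2$, (3.3) follows from (3.2). Taking $x=z$ and using

$$2\langle Uu,U(v-z)\rangle=F(v)+\|U(u-z)\|^2-\|Ud\|^2$$

gives (3.4). Finally, $F(x)=\|U(x-z)\|^2+2\langle Uz,U(x-z)\rangle$, and the last term is nonnegative because $z$ is a minimizer. $\square$

The convergence proofs use only (3.2) and positive lower and upper bounds on $\gamma_n$. Any step rule with these properties may replace the line search.

**Theorem 3.3.** *Suppose that $\Omega\ne\emptyset$ and that (D) holds. Then the sequence $\{u_n\}$ of Algorithm 1 converges weakly to a point of $\Omega$. Moreover, $\sum_nF(u_n)<\infty$ and $F(u_n)=o(1/n)$.*

*Proof.* Fix $z\in\Omega$ and put

$$e_n=u_n-z,\qquad d_n=u_n-u_{n+1},\qquad F_n=F(u_n),\qquad Y_n=\|e_n\|^2+nF_n.$$

With $a=(2-\mu)m/\sigma$, (3.3) gives

$$a\|d_n\|^2\le F_n-F_{n+1}. \tag{3.7}$$

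In particular, $\{F_n\}$ is nonincreasing and $Y_{n+1}\le KY_n$. By (2.3) and (3.5),

$$\big|\langle W_se_n,e_n\rangle-\|e_n\|_G^2\big|\le\|J\|\,n^{-1/4}Y_n\quad\text{whenever }s\ge n^{-1/4}. \tag{3.8}$$

For $16^k\le n<16^{k+1}$ set $s_n=2^{-k}$, so that $s_n\ge n^{-1/4}$. Put $\delta=\gamma_*/3$ and

$$V_n=\langle W_{s_n}e_n,e_n\rangle+\delta nF_n.$$

By (3.8), $V_n\ge Y_n/K$ for all large $n$.

Write $W=W_{s_n}$. From (2.2), (3.4) and (3.5),

$$\begin{aligned}\langle We_{n+1},e_{n+1}\rangle-\langle We_n,e_n\rangle&=-2\langle Wd_n,e_{n+1}\rangle-\langle Wd_n,d_n\rangle\\&\le-3\delta F_{n+1}+K\|d_n\|^2\\&\quad+2\omega(s_n)\|d_n\|\|e_{n+1}\|+4\|J\|n^{1/4}\|d_n\|F_{n+1}^{1/2}.\end{aligned}$$

By Young's inequality, the last two terms add up to at most

$$\frac{\delta an}{2}\|d_n\|^2+K\frac{\omega(s_n)^2}{n}Y_n+\delta F_{n+1}+K\sqrt n\,\|d_n\|^2.$$

By (3.7),

$$\delta(n+1)F_{n+1}-\delta nF_n\le\delta F_{n+1}-\delta an\|d_n\|^2.$$

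We add these estimates. The coefficient of $\|d_n\|^2$ is $K(1+\sqrt n)-\delta an/2$, which is negative for large $n$. For such $n$,

$$\langle W_{s_n}e_{n+1},e_{n+1}\rangle+\delta(n+1)F_{n+1}\le V_n-\delta F_{n+1}+K\frac{\omega(s_n)^2}{n}Y_n.$$

The left side equals $V_{n+1}$ unless $n+1=16^k$ for some $k$. In that case (3.8) shows that it differs from $V_{n+1}$ by at most $2\|J\|2^{-k}Y_{n+1}$. Hence, for large $n$,

$$V_{n+1}\le(1+\eta_n)V_n-\delta F_{n+1},\qquad \sum_n\eta_n\le K\sum_k\big(\omega(2^{-k})^2+2^{-k}\big)<\infty.$$

By Lemma 2.4(ii), $\{V_n\}$ converges and $\sum F_n<\infty$. Since $\{F_n\}$ is nonincreasing, $nF_n\to0$. The sequence $\{Y_n\}$ is bounded, so (3.8) shows that $\lim\|u_n-z\|_G$ exists.

The set $S$ is weakly closed and $F$ is weakly lower semicontinuous. Hence every weak sequential cluster point of $\{u_n\}$ lies in $\Omega$. Lemma 2.4(i), applied in the norm $\|\cdot\|_G$, completes the proof. $\square$

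We next add a long second step, as in [10]. Assume that the problem is consistent and that (3.1) holds. Fix $\zeta\ge\|L\|^2/m$ and put $W=W_0+\zeta U^*U$. Then

$$\|x\|_W^2=\|x\|_G^2-\langle Lx,Ux\rangle+\zeta\|Ux\|^2\ge\tfrac34m\|x\|^2.$$

For $a,w\in H$ and $y\in H_3$ define

$$E(a,w,y)=\|a-w\|_G^2+2\langle y,Uw\rangle-\langle L(a-w),Ua+Uw\rangle+\zeta\big(\|Ua\|^2-\|Uw\|^2\big).$$

**Algorithm 2. Oblique pre-conditioning with a long step.**

*Step 0.* Choose $u_1,\sigma,\rho$ as before, $\mu\in(0,1]$ and $\eta\in(0,\frac12]$.

*Step 1.* Compute $\gamma_n$ and $v_n$ as in Algorithm 1. Put $E_n=E(u_n,v_n,\gamma_nUu_n)$.

*Step 2.* Choose any $\tau_n\ge0$ and $a_n\in\{u_n,v_n\}$, and compute

$$w_n=P_S^G(a_n-\tau_nG^{-1}U^*Uv_n).$$

Put $E_n'=E(u_n,w_n,\tau_nUv_n)$ if $u_n$ was chosen, and $E_n'=E_n+E(v_n,w_n,\tau_nUv_n)$ otherwise.

*Step 3.* Set $u_{n+1}=(1-t_n)v_n+t_nw_n$, where $t_n\in[0,1]$ satisfies

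$$(1-t_n)E_n+t_nE_n'+t_n(1-t_n)\|v_n-w_n\|_W^2\ge\eta\gamma_n\|Uu_n\|^2. \tag{3.9}$$

**Lemma 3.4.** *If $w=P_S^G(a-G^{-1}U^*y)$ and $z\in\Omega$, then*

$$\|w-z\|_W^2\le\|a-z\|_W^2-E(a,w,y).$$

*Moreover, $E_n\ge\frac12\gamma_n\|Uu_n\|^2$. Hence (3.9) holds at $t_n=0$, and therefore at any maximizer of its left side on $[0,1]$.*

*Proof.* Put $d=a-w$. Since $Uz=0$, (2.1) gives $\langle Gd,w-z\rangle\ge\langle y,Uw\rangle$. Using $W=G-U^*(L-\zeta U)$, we get

$$\begin{aligned}\|a-z\|_W^2-\|w-z\|_W^2&=\|d\|_W^2+2\langle Wd,w-z\rangle\\&\ge\|d\|_W^2+2\langle y-Ld+\zeta Ud,Uw\rangle=E(a,w,y).\end{aligned}$$

Now let $d=u_n-v_n$, $r=Uu_n$ and $r'=Uv_n$. Inequality (3.2), Young's inequality and (3.3) give, respectively,

$$\begin{aligned}\|d\|_G^2+2\gamma_n\langle r,r'\rangle&\ge\gamma_n(\|r\|^2+\|r'\|^2),\\ \langle Ld,r+r'\rangle&\le\tfrac12\gamma_n(\|r\|^2+\|r'\|^2)+\|L\|^2\|d\|^2/\gamma_n,\\ \zeta(\|r\|^2-\|r'\|^2)&\ge\|L\|^2\|d\|^2/\gamma_n.\end{aligned}$$

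Together they give the bound on $E_n$. $\square$

**Theorem 3.5.** *Suppose that the problem is consistent and that (3.1) holds. Then the sequence $\{u_n\}$ of Algorithm 2 converges weakly to a point of $\Omega$. For every $z\in\Omega$,*

$$\sum_n\|Uu_n\|^2\le\frac{\|u_1-z\|_W^2}{\eta\gamma_*}.$$

*Proof.* By Lemma 3.4 and (3.9),

$$\begin{aligned}\|u_{n+1}-z\|_W^2&=(1-t_n)\|v_n-z\|_W^2+t_n\|w_n-z\|_W^2-t_n(1-t_n)\|v_n-w_n\|_W^2\\&\le\|u_n-z\|_W^2-\eta\gamma_n\|Uu_n\|^2.\end{aligned}$$

Summation gives the bound. Since $u_n\in S$ and $Uu_n\to0$, Lemma 2.4(i) applies in the norm $\|\cdot\|_W$. $\square$

**Remark 3.6.** Theorem 3.5 contains Theorems 3.3 and 3.7 of [10]. Take $G=G^*$, $L=0$ and $\zeta=0$. The iterates in [10] lie in $S$ from the second one on. Both line searches there produce steps bounded away from zero and imply (3.2) with $\mu<1$. It remains to check that $t_n=1$ satisfies (3.9). We omit the index $n$. If a denominator below vanishes, then $v$ is already a solution.

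The first algorithm of [10] has $a=v$ and $\tau=\beta\|Uv\|^2/(2\|G^{-1}U^*Uv\|_G^2)$. Completing the square gives

$$E(v,w,\tau Uv)\ge2\tau\|Uv\|^2-\tau^2\|G^{-1}U^*Uv\|_G^2\ge0$$

for every $\beta\in[0,4]$. So (3.9) holds, and the hypothesis $\liminf\beta_n(4-\beta_n)>0$ can be dropped.

The second algorithm has $a=u$ and $\tau=\nu\gamma\theta$, where $\nu\in(0,2)$ and

$$\tilde d=u-v-\gamma G^{-1}U^*U(u-v),\qquad\theta=\frac{\langle G\tilde d,u-v\rangle+\gamma\|Uv\|^2}{\|\tilde d\|_G^2}.$$

Its line search gives $\|\tilde d-(u-v)\|_G\le\mu\|u-v\|_G$. Hence $\theta\ge(1-\mu)/4$ and

$$\theta\|\tilde d\|_G^2\ge(1-\mu)\|u-v\|_G^2+\gamma\|Uv\|^2\ge\tfrac12(1-\mu)\gamma\|Uu\|^2.$$

Taking $x=w$ in (3.6) gives $\gamma\langle Uv,Uw\rangle\ge\langle G\tilde d,w-u\rangle+\theta\|\tilde d\|_G^2$. Completing the square then yields $E'\ge\nu(2-\nu)\theta^2\|\tilde d\|_G^2$. So (3.9) holds with $\eta=\nu(2-\nu)(1-\mu)^2/8$.

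The relation $U^*D_1=G^{-1}U^*$ assumed in [10] is not needed in either case.

We turn to the necessity of (D). Let $U$ and $G$ act coordinatewise on $\ell^2(H)=H\oplus H\oplus\cdots$. This leaves $m$, the operator norms and $\omega$ unchanged. A closed convex set $S\subseteq\ell^2(H)$ defines an instance of (1.1) with $C=S$, $A=U$ and $H_2=Q=\{0\}$.

**Theorem 3.7.** *Fix the parameters $\sigma,\rho,\mu$ of Algorithm 1. The following are equivalent:*

1. *Condition (D) holds.*
2. *For every closed convex $S\subseteq\ell^2(H)$ that meets $\ker U$, and every $u_1\in S$, Algorithm 1 converges weakly to a point of $S\cap\ker U$.*
3. *For every such $S$ and $u_1$, the iterates of Algorithm 1 are bounded.*

*Proof.* Theorem 3.3 gives (1)⇒(2), and (2)⇒(3) is clear. Suppose that (D) fails. We construct an unbounded orbit.

Write $g(x,y)=\langle Gx,y\rangle$, $|x|=\|x\|_G$ and $\bar\beta=\|J\|/m$. Then $|g(x,y)|\le(1+\bar\beta)|x||y|$. In this proof $K$ depends only on $\bar\beta$. Number the coordinates of $\ell^2(H)$ from $0$, and fix $b$ in coordinate $0$ with $\|Ub\|=1$.

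We choose the following constants in order:

- an integer $M_0\ge2$ with $(1+\bar\beta)\tan\frac{\pi}{2M_0}\le\frac14$;
- $\kappa\in(0,\frac1{50}]$, sufficiently small in terms of $\bar\beta$;
- $\varepsilon\in(0,1/|b|]$, sufficiently small in terms of $\bar\beta,\sigma,\mu$;
- $q=\frac{\kappa}{400}\min\{1,\varepsilon\sqrt m/2\}$.

*Part 1: a sequence of planes.* The numbers $\omega_k=\omega(q^k)/(2\|G\|)$ are nonincreasing, and $\sum\omega_k^2=\infty$. Put $N_0=0$. For $i\ge1$, let $M_i$ be the least integer $M\ge M_0$ with

$$\omega_{N_{i-1}+2M}\ge11/M,$$

and put $N_i=N_{i-1}+2M_i$. Such an integer exists, since otherwise $\sum\omega_k^2<\infty$. The sequence $\{M_i\}$ is nondecreasing. We claim that

$$\sum_i1/M_i=\infty. \tag{3.10}$$

This is clear if every $M_i$ equals $M_0$. Otherwise, for all large $i$, minimality gives

$$\omega_{N_{i-1}}<\frac{11}{M_{i-1}-1},\qquad \omega_{N_{i-1}+2M}<\frac{11}{M}\quad(M_{i-1}\le M<M_i).$$

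Consequently,

$$\sum_{N_{i-1}<k\le N_i}\omega_k^2\le\frac{242M_{i-1}}{(M_{i-1}-1)^2}+\sum_{M\ge M_{i-1}}\frac{242}{M^2}\le\frac K{M_{i-1}},$$

and (3.10) follows.

For $s=q^{N_i}$, choose $x,y\in\operatorname{ran}\Pi_s$ with $\|x\|=\|y\|=1$ and $\langle Jx,y\rangle\ge\omega(s)/2$. Orthonormalize them for $|\cdot|$, and place the resulting vectors $a_{2i-1},a_{2i}$ in coordinate $i$. The sequence $\{a_p\}$ is then orthonormal for $|\cdot|$.

The only off-diagonal values of $g$ on this sequence that can be nonzero are $\beta_p=g(a_p,a_{p+1})=-g(a_{p+1},a_p)$. They satisfy

$$\beta_{2i}=0,\qquad 11/M_i\le\beta_{2i-1}\le\bar\beta.$$

Since $\beta_{p-1}\beta_p=0$, expansion gives

$$g(x,y)=g(x,a_p)\,g(a_p,y)\quad\text{for }x\in\operatorname{span}\{a_j:j\le p\},\ y\in\operatorname{span}\{a_j:j\ge p\}. \tag{3.11}$$

*Part 2: an unbounded polygon.* For $p\in\{2i-1,2i\}$ put $\theta_p=\pi/(2M_i)$. In the $p$th plane take the vectors

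$$\cos\big((l-\tfrac12)\theta_p\big)a_p+\sin\big((l-\tfrac12)\theta_p\big)a_{p+1},\qquad l=1,\dots,M_i.$$

List them as $\xi_1,\xi_2,\dots$, ordered first by $p$ and then by $l$. Put $\vartheta_k=\theta_p$ when $\xi_k$ lies in plane $p$. Then $\{\vartheta_k\}$ is nonincreasing.

If two unit vectors in plane $p$ have angles $\phi$ and $\phi+\alpha$, the value of $g$ on them is $\chi_p(\alpha)=\cos\alpha+\beta_p\sin\alpha$. Thus $g(\xi_k,\xi_{k+1})$ equals $\chi_p(\theta_p)$ within plane $p$. When passing from plane $p-1$ to plane $p$, it equals $\chi_{p-1}(\theta_{p-1}/2)\chi_p(\theta_p/2)$. Define

$$\lambda_k=g(\xi_k,\xi_{k+1})\cos^2(\vartheta_{k+1}/2),\qquad R_1=1,\qquad R_{k+1}=\lambda_kR_k,$$

and put $y_k=R_k\xi_k$ and $\ell_k=R_k\vartheta_k$.

By the choice of $M_0$, we have $\frac12\le\lambda_k\le2$ and $|1-\lambda_k|\le K\vartheta_k$. The angle between $\xi_k$ and $\xi_{k+1}$ lies in $[\vartheta_k/2,\vartheta_k]$. Therefore

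$$\ell_k/K\le|y_k-y_{k+1}|\le K\ell_k. \tag{3.12}$$

Also,

$$g(y_k-y_{k+1},y_{k+1})=R_kR_{k+1}\,g(\xi_k,\xi_{k+1})\sin^2(\vartheta_{k+1}/2)\ge R_k^2\vartheta_{k+1}^2/K. \tag{3.13}$$

We next show that

$$g(y_k-y_{k+1},y_j)\le0\quad(j\ge k+2), \tag{3.14}$$

that is, $g(\xi_k,\xi_j)\le g(\xi_k,\xi_{k+1})\,g(\xi_{k+1},\xi_j)\cos^2(\vartheta_{k+1}/2)$.

Let $\xi_{k+1}$ lie in plane $p$. If $\xi_k$ lies in the preceding plane, replace it by $a_p$. If $\xi_j$ lies in a later plane, replace it by $a_{p+1}$. By (3.11), each replacement removes a common nonnegative factor from both sides.

The three vectors now lie in plane $p$, with angular gaps $\alpha,\psi\ge\theta_p/2$ and $\alpha+\psi\le\pi/2$. Since $\chi_p(\alpha)\chi_p(\psi)\le1+\beta_p^2$,

$$\begin{aligned}\chi_p(\alpha+\psi)&=\chi_p(\alpha)\chi_p(\psi)-(1+\beta_p^2)\sin\alpha\sin\psi\\&\le\chi_p(\alpha)\chi_p(\psi)\cos^2(\theta_p/2).\end{aligned}$$

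This proves (3.14).

To estimate $R_k$, consider a plane $p\ge2$ containing $M$ of the vectors. In the product of the $\lambda_k$, the factors $\chi_p(\theta_p)$, $\chi_p(\theta_p/2)$ and $\cos^2(\theta_p/2)$ occur $M-1$, $2$ and $M$ times, respectively. For $0\le\alpha\le\theta_p$,

$$\log\cos\alpha\ge-\alpha^2,\qquad\log\chi_p(\alpha)\ge\beta_p\alpha/2-\alpha^2.$$

So the logarithms of these factors add up to at least $\frac\pi4(\beta_p-3\theta_p)$. For $i\ge2$, planes $2i-1$ and $2i$ together contribute at least $\frac\pi4(11-3\pi)/M_i\ge1/M_i$. By (3.10), $R_{N_i}\to\infty$.

*Part 3: the convex set.* Put $\kappa_k=\kappa\vartheta_{k+1}^2/\vartheta_k^2$. Consider any heights satisfying

$$h_1=\varepsilon\vartheta_1^2,\qquad\kappa_k/50\le h_{k+1}/h_k\le\kappa_k. \tag{3.15}$$

Their exact values are fixed in Part 4. Define

$$w_k=y_k+h_kb,\qquad\Delta_k=w_k-w_{k+1},\qquad S=\overline{\operatorname{conv}}\{0,w_1,w_2,\dots\}.$$

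We have

$$h_{k+1}/\ell_{k+1}\le2\kappa\,h_k/\ell_k,\qquad h_k\le\varepsilon\ell_k. \tag{3.16}$$

With (3.12), this gives $\ell_k/K\le|\Delta_k|\le K\ell_k$.

If $N_{i-1}<k\le N_i$, then $\vartheta_k\ge2^{-N_i}$. Hence

$$h_k\ge\varepsilon(\kappa/200)^{N_i},\qquad\|Uy_k\|\le(2q)^{N_i}/\sqrt m\le h_k/2.$$

Let $u\in[w_k,w_{k+1}]$, and let $h$ be its coefficient of $b$. Since $Ub$ is orthogonal to every $Uy_j$, we obtain

$$\tfrac34hh_j\le\langle Uu,Uw_j\rangle\le\tfrac54hh_j,\qquad\tfrac12hh_k\le\langle Uu,U\Delta_k\rangle\le\tfrac54hh_k. \tag{3.17}$$

We claim that, for all $x\in S$,

$$\frac{g(\Delta_k,x-w_{k+1})}{|\Delta_k|^2}\le\frac{\langle Uu,U(x-w_{k+1})\rangle}{\langle Uu,U\Delta_k\rangle}. \tag{3.18}$$

Equality holds on $[w_k,w_{k+1}]$. Both sides are continuous and affine in $x$, so it suffices to check the remaining generators of $S$.

First let $x=0$, or $x=w_j$ with $j\ge k+2$. The $b$-components contribute a nonpositive term on the left. By (3.13) and (3.14), the left side is therefore at most $-\kappa_k/(K\kappa)$. By (3.17), the right side is at least $-\frac52\kappa_k$. So (3.18) holds for small $\kappa$.

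Now let $x=w_j$ with $j<k$. By (3.17), the right side is at least $\frac25h_j/h_k$. By (3.16) and $h_k\le\kappa h_j$, the left side is at most

$$K\sum_{l=j}^k\frac{\ell_l}{\ell_k}\le K\Big(\kappa+\frac{2\kappa}{1-2\kappa}\Big)\frac{h_j}{h_k}.$$

Again (3.18) holds for small $\kappa$.

*Part 4: the orbit.* Put $\alpha_k=\sigma\|U\Delta_k\|^2/|\Delta_k|^2$. Since $\alpha_k\le K\sigma\varepsilon^2$, we can choose $\varepsilon$ so that $\alpha_k\le\min\{\mu,\frac12\}$ for all $k$.

For $u\in[w_k,w_{k+1}]$ set

$$v=u-\sigma\frac{\langle Uu,U\Delta_k\rangle}{|\Delta_k|^2}\,\Delta_k. \tag{3.19}$$

If $v$ lies on the same segment, then (3.18) gives

$$\langle G(u-v)-\sigma U^*Uu,x-v\rangle\le0\quad\text{for all }x\in S.$$

Since $\alpha_k\le\mu$, the line search accepts $\sigma$. Thus $v$ is the iterate following $u$.

Each step (3.19) multiplies $\langle Uu,U\Delta_k\rangle$ by $1-\alpha_k$. An orbit starting at $w_k$ therefore stays on the segment until it lands exactly at $w_{k+1}$, provided that the positive number

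$$T=\frac1\Lambda\log\frac{\langle Uw_k,U\Delta_k\rangle}{\langle Uw_{k+1},U\Delta_k\rangle},\qquad\Lambda=-\log(1-\alpha_k),$$

is an integer. Given $h_k$, the number $T$ is continuous in $h_{k+1}$. By (3.17), the ratio inside the logarithm lies between $\frac25h_k/h_{k+1}$ and $\frac52h_k/h_{k+1}$. Moreover,

$$\alpha_k=\sigma\,\frac{\|U(y_k-y_{k+1})\|^2+(h_k-h_{k+1})^2}{|y_k-y_{k+1}|^2+(h_k-h_{k+1})^2|b|^2}.$$

Decrease $h_{k+1}$ from $\kappa_kh_k$ to $\kappa_kh_k/50$, and let $\Lambda_0\le\log2$ be the initial value of $\Lambda$. Then $\alpha_k$ grows by a factor of at most $(1-\kappa_k)^{-2}$. Since $d\log\Lambda/d\log\alpha_k\le2$ on $(0,\frac12]$, $\Lambda$ grows by a factor of at most $(1-\kappa_k)^{-4}$. Hence $T$ increases by at least

$$\frac1{\Lambda_0}\Big((1-4\kappa_k)\log\frac{20}{\kappa_k}-\log\frac5{2\kappa_k}\Big)=\frac{\log8-4\kappa_k\log(20/\kappa_k)}{\Lambda_0}>1.$$

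So some $h_{k+1}$ allowed by (3.15) makes $T$ an integer.

Choose the heights inductively in this way and start at $u_1=w_1$. The orbit visits every $w_k$. Since $|w_k|\ge R_k$, it is unbounded, although $0\in S\cap\ker U$. $\square$

## 4. Examples

**Example 4.1 (coupling with separate projections).** Let $G_1,G_2,T$ be bounded self-adjoint operators on $H_1,H_2,H_3$. Suppose that

$$G=\begin{bmatrix}G_1&0\\-B^*TA&G_2\end{bmatrix}$$

is strongly monotone. Then (3.1) holds with $W_0=\operatorname{diag}(G_1-A^*TA,\,G_2)$ and $L(x,y)=TAx$. Both convergence theorems therefore apply to every consistent SEP with this preconditioner. With $r=Ax-By$, the step (1.3) becomes

$$\begin{aligned}x^+&=P_C^{G_1}\big(x-\gamma G_1^{-1}A^*r\big),\\ y^+&=P_Q^{G_2}\big(y+G_2^{-1}B^*(\gamma r+TA(x^+-x))\big).\end{aligned}$$

If $G_1$ and $G_2$ are multiples of the identity, only $P_C$ and $P_Q$ are needed. The choice $G_1=I/\lambda$, $G_2=I/\lambda$, $T=I$ and $\gamma=1$ gives (1.2).

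**Example 4.2 (the logarithmic threshold).** Let $H=H_3=\ell^2(\mathbb R^2)$ and $\alpha>0$. On the $k$th plane, $k\ge1$, put

$$U=2^{-k}I,\qquad G=\begin{bmatrix}1&-k^{-\alpha}\\k^{-\alpha}&1\end{bmatrix}.$$

Then $\omega(2^{-k})=k^{-\alpha}$, so (3.1) fails for every $\alpha$, while (D) holds exactly when $\alpha>1/2$. Here $U$ is injective. Thus symmetry on $\ker U$ cannot replace (D) when the range of $U$ is not closed.

**Example 4.3 (a triangular matrix that fails).** Let $U(x_1,x_2,x_3)=x_1+x_2+x_3$. Let $G$ be the Gauss–Seidel matrix of $U^*U$, namely the lower triangular matrix of ones. It is strongly monotone with $m=1/2$.

The vectors $x=(1,-1,0)$ and $y=(0,1,-1)$ lie in $\ker U$, and $\langle Gx,y\rangle=0\ne-1=\langle Gy,x\rangle$. By Proposition 3.1 and Theorem 3.7, some closed convex subset of $\ell^2(\mathbb R^3)$ carries an unbounded orbit of Algorithm 1. We do not claim that this set is a product over the three variables.

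## 5. Conclusion

Self-adjointness of the preconditioner can be replaced by the integral condition (D). Whenever a least-squares solution exists, the line search iteration then converges weakly, with rate $o(1/n)$ for the excess squared residual. For consistent problems satisfying (3.1), the long steps of [10] can be retained as well, with the relaxation (3.9).

Condition (D) is exact when countable direct sums and arbitrary closed convex sets are allowed. We have not characterized the admissible preconditioners for a single copy of $(U,G)$, or for product sets with a prescribed nontrivial splitting.
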